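\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.85in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bm}{\boldsymbol}
\newcommand{\cm}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vectorize}{vec}

\title{A Short Proof of the Sample Complexity Bound for Compressed Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}
\maketitle

\begin{abstract}
Huang, Si, Zheng and Li bounded the number of samples needed to train a linear convolutional neural network (CNN) whose kernels are compressed by a Tucker or CP decomposition. This paper gives a self-contained proof of their theorem in about two pages, allowing for dependent inputs and martingale noise. The only property of the network that we use is that its composite weight is a polynomial in the free parameters. By Cramer's rule and a count of monomials, a large prediction error forces one random quadratic function to be large somewhere on a fixed finite set, and one Chernoff bound shows that this is unlikely. The same argument replaces a factor exponential in the input order $N$ by a logarithmic one, which is unavoidable, and removes the term $R^{N+1}$ from the bound for CP rank $R$.
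\end{abstract}

\section{Introduction}

Factorizing the convolution kernels is a common way to reduce the size of a CNN \citep{lebedev2015,kim2016}. It is natural to ask whether the smaller network also needs fewer training samples, and if so, which of its parameters count.

\paragraph{Sample complexity of compressed CNNs}
Following the work of \citet{du2018} on uncompressed networks, \citet{huang2021} answered this question for linear activations. Consider $K$ kernels of size $l_1\times\cdots\times l_N$, each connected to the output by $P$ weights, and suppose that the stacked kernels have Tucker ranks $(R_1,\dots,R_N,R)$. The main result of that paper, its Theorem 2, says that least squares on $n$ samples has prediction error $O(\sqrt{d_{\mathcal M}^c/n})$, where
\begin{equation}\label{eq:dc}
d_{\mathcal M}^c=R\prod_{j=1}^N R_j+\sum_{j=1}^N l_jR_j+RP .
\end{equation}
The absence of $K$ from \eqref{eq:dc} is the basis of their $K/R$ measure of redundancy.

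Their proof has several stages. It bounds the ranks of the estimation error, covers the set of low-rank tensors factor by factor, and splits differences of such tensors in order to pass from the net to the whole set. It then obtains restricted strong convexity and smoothness from the Hanson--Wright inequality. A second net argument, run on the smoothness event, controls the noise.

\paragraph{A proof by parameter counting}
We replace these stages by three observations.

1. The composite weight is a polynomial of degree $N+2$ in $d_{\mathcal M}^c$ variables.

2. For a polynomial model with $d$ variables and degree $m$, every quadratic function of the error direction is controlled by its values at $(m+2)^{10d}$ or fewer fixed directions.

3. The randomness of the inputs and that of the noise can be collected in a single quadratic function, so only one tail bound is needed.

The uncompressed, Tucker and CP networks are then three instances of one statement.

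\subsection{Comparison with earlier works}

We know of no proof of this particular theorem other than the original one. That proof follows the covering method of \citet{candes2011}; see \citet{rauhut2017} for the version for tensor formats. The method depends on a well-conditioned representation of each low-rank tensor, such as one with orthonormal factors. Our proof uses no fact about ranks or normal forms, and it never approximates one tensor by another.

Observation 2 rests on a classical construction, which is not ours. Points that maximize an interpolation determinant, known as Fekete points, control every polynomial of a given degree, and the constant improves on passing to a high power of the polynomial; see \citet{bloom2012}. \citet{barvinok2014} used a related lifting to approximate convex bodies. \citet[Proposition 4.4]{altschuler2023} constructed such \emph{norming sets} on algebraic varieties and combined them with a Chernoff bound. High powers also take the place of nets in the work of \citet{dartois2026} on injective norms.

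The closest work in method is \citet{zhang2025}, who use norming sets to show that random matrices nearly preserve lengths on polynomial images, low-rank tensors included. They go through B\'ezout's theorem and a bound on Hilbert functions, and their sets have logarithmic size $O(d\log(dm))$. Quoting this would cost a factor $\log d$ here. We count monomials in the parameters directly, which needs no algebraic geometry and gives $O(d\log(m+2))$. An entropy bound of this order for normalized polynomial images appears in Lemma A.1 of the preprint \citet{pwucb2026}, where it is derived from the sign patterns of random hyperplanes. Such a bound could replace the covering stage of the original proof, but one would still have to pass from nets to the whole set for both the inputs and the noise. A norming set makes that passage unnecessary.

Observation 3 is in the spirit of the offset processes of \citet{liang2015}. The exponential supermartingale used for the noise is standard; see, for example, \citet{simchowitz2018}. Our contribution is to combine these ideas into a complete proof that quotes no covering, chaining or concentration theorem.

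\subsection{Notations}

Vectors, matrices and tensors are written as $\bm a$, $\bm A$ and $\cm A$, and a prime denotes transposition. We write $\|\cdot\|$ for the Euclidean norm, $\otimes$ for the Kronecker product, $\circ$ for the outer product and $\times_j$ for the mode-$j$ product. Inequalities between symmetric matrices are in the semidefinite order. A polynomial map has degree at most $m$ if each coordinate has total degree at most $m$. Logarithms are natural.

\section{Statistical models for the networks}

\subsection{The three-layer CNN}

We recall the formulation of \citet{huang2021}. The network consists of a convolution layer with kernels $\cm A_k\in\R^{l_1\times\cdots\times l_N}$, an average pooling layer, and a fully-connected layer with weights $\cm B_k\in\R^{p_1\times\cdots\times p_N}$, where $1\le k\le K$. Put $L=\prod_j l_j$ and $P=\prod_j p_j$. With linear activations, the output at a vectorized input $\bm x$ is $\langle\bm U_G'\bm x,\bm w\rangle$. Here $\bm U_G$ is a fixed matrix with $q=PL$ columns, determined by the convolution and pooling windows, and
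\begin{equation}\label{eq:W}
\bm w=\vectorize(\cm W),\qquad \cm W=\sum_{k=1}^K\cm B_k\otimes\cm A_k .
\end{equation}
The data are $y^i=\langle\bm U_G'\bm x^i,\bm w^*\rangle+\xi^i$ for $1\le i\le n$, where $\bm w^*$ belongs to the model being fitted. We abbreviate this to $\bm y=\bm Z\bm w^*+\bm\xi$ with $\bm Z\in\R^{n\times q}$.

By a \emph{trained weight} we mean any $\widehat{\bm w}$ in the model such that
\begin{equation}\label{eq:trained}
\|\bm y-\bm Z\widehat{\bm w}\|^2\le\|\bm y-\bm Z\bm w^*\|^2 .
\end{equation}
Every least squares estimator is a trained weight. The prediction error is
\[
\cm E(\widehat{\bm w})=\big(\E_{\bm x}\langle\bm U_G'\bm x,\widehat{\bm w}-\bm w^*\rangle^2\big)^{1/2},
\]
where $\bm x$ is an independent copy of any one of the training inputs.

\subsection{The compressed CNNs}

Stack the kernels into $\cm A_{\mathrm{stack}}\in\R^{l_1\times\cdots\times l_N\times K}$. The Tucker model consists of the weights \eqref{eq:W} for which
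\begin{equation}\label{eq:tucker}
\cm A_{\mathrm{stack}}=\cm G\times_1\bm H^{(1)}\cdots\times_{N+1}\bm H^{(N+1)},
\end{equation}
with arbitrary $\cm G\in\R^{R_1\times\cdots\times R_N\times R}$, $\bm H^{(j)}\in\R^{l_j\times R_j}$ for $j\le N$, and $\bm H^{(N+1)}\in\R^{K\times R}$. The CP model of rank $R$ is the case in which all $R_j=R$ and $\cm G$ is diagonal.

\section{Sample complexity bounds}

\begin{assumption}\label{assum}
There are positive constants $c_x,C_x,c_u,C_u,\sigma$ such that:
(i) the inputs $\bm x^1,\dots,\bm x^n$ are jointly Gaussian with mean zero, and their joint covariance matrix satisfies $c_x\bm I\le\bm\Sigma\le C_x\bm I$;
(ii) each $\xi^i$ is independent of $(\bm x^1,\dots,\bm x^i,\xi^1,\dots,\xi^{i-1})$, and $\E e^{\alpha\xi^i}\le e^{\alpha^2\sigma^2/2}$ for all $\alpha\in\R$;
(iii) $c_u\bm I\le\bm U_G'\bm U_G\le C_u\bm I$.
\end{assumption}

This is Assumption 1 of \citet{huang2021}. The inputs may be correlated, and they may depend on past errors. In (ii) we have made explicit that the independence is joint. The martingale bound in the original proof requires this reading, and the conclusion is false without it; see Appendix \ref{app:joint}. Put
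\[
\kappa=\frac{C_xC_u}{c_xc_u},\qquad C_0=70\kappa\sqrt{\log4},\qquad C_N=70\kappa\sqrt{\log(N+4)}.
\]

\begin{theorem}[Uncompressed CNN]\label{thm:cnn}
Let $d$ be either $K(P+L+1)$ or $PL$. Suppose that Assumption \ref{assum} holds and $n\ge C_0^2d$. With probability at least $1-e^{-d}$, every trained weight of the model \eqref{eq:W} satisfies $\cm E(\widehat{\bm w})\le C_0\sigma\sqrt{d/n}$.
\end{theorem}

\begin{theorem}[Compressed CNN]\label{thm:compressed}
For the Tucker model, let $d=d_{\mathcal M}^c$. For the CP model, let $d$ be either
\[
\widetilde d_{\mathcal M}^c=R^{N+1}+R\Big(\sum_{j=1}^Nl_j+P\Big)
\qquad\text{or}\qquad
R\Big(\sum_{j=1}^Nl_j+P\Big).
\]
Suppose that Assumption \ref{assum} holds and $n\ge C_N^2d$. With probability at least $1-e^{-d}$, every trained weight satisfies
\[
\cm E(\widehat{\bm w})\le C_N\sigma\sqrt{d/n}.
\]
\end{theorem}

These statements contain Theorems 1 and 2 of \citet{huang2021}. The probability claimed there is $1-c\exp\{-(c_1n-c_2d)\}-\exp\{-cd\}$, and $1-e^{-d}$ exceeds it for $c=1$ and any $c_1,c_2$. The powers of $\kappa$ and $\sigma$ are the same as in their proofs.

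The order $N$ is hidden in the constants of the original Theorem 2, whose proof multiplies $d$ by $2^{N+1}\log(N+2)$. Our factor is $\log(N+4)$, and Appendix \ref{app:order} shows that a factor of this order is necessary. The second choice of $d$ for the CP model is a further improvement, since it is linear in $R$.

\section{Proposed approach via polynomial models}

Both theorems follow from a statement in which tensors play no role, and in which the number $q$ of columns of $\bm U_G$ is arbitrary.

\begin{theorem}[Polynomial model]\label{thm:poly}
Let $d,m\ge1$, and let $\Phi:\R^d\to\R^q$ be a polynomial map of degree at most $m$. Suppose that Assumption \ref{assum} holds and that
\[
\rho:=70\kappa\sqrt{\frac{d\log(m+2)}{n}}\le1 .
\]
With probability at least $1-e^{-d}$, every $\widehat{\bm w}\in\Phi(\R^d)$ obeying \eqref{eq:trained} satisfies $\cm E(\widehat{\bm w})\le\sigma\rho$.
\end{theorem}

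The parameters need not be bounded or identifiable, so any polynomial parametrization of a network may be used, and the most economical one gives the bound. This explains why $K$ is missing from \eqref{eq:dc}. The matrix $\bm H^{(N+1)}$ and the fully-connected weights have $RK+KP$ entries between them, but they affect $\cm W$ only through their product, which has $RP$ entries. The proofs are in Appendix \ref{app:proofs}.

\section{Conclusion and discussion}

The sample complexity bound for compressed CNNs comes down to counting the variables of a polynomial. Other architectures therefore need no new argument. Theorem \ref{thm:poly} applies as it stands to kernels in tensor train or tensor ring format. It also applies to the five-layer linear CNN discussed by \citet{huang2021}, whose composite weight is cubic, provided that the corresponding fixed matrix satisfies Assumption \ref{assum}(iii).

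We have not optimized the numerical constants. Like the original theorem, our results are confined to linear activations, and they do not address how a trained weight is computed.

\newpage
\appendix
\numberwithin{equation}{section}

\section{Technical proofs}\label{app:proofs}

\subsection{Proofs of Theorems \ref{thm:cnn} and \ref{thm:compressed}}

In each case we exhibit a parametrization and apply Theorem \ref{thm:poly}.

The weight \eqref{eq:W} is quadratic in $K(P+L)$ variables, to which we may add $K$ unused ones. It also lies in the image of the identity map of $\R^{PL}$. Taking $m=2$ gives Theorem \ref{thm:cnn}.

For Theorem \ref{thm:compressed}, let $\cm G_r$ be the $r$th slice of $\cm G$ along its last mode, and put $\widetilde{\cm B}_r=\sum_{k}\bm H^{(N+1)}(k,r)\,\cm B_k$. Substituting \eqref{eq:tucker} into \eqref{eq:W}, as in \citet{huang2021}, gives
\[
\cm W=\sum_{r=1}^R\widetilde{\cm B}_r\otimes\big(\cm G_r\times_1\bm H^{(1)}\cdots\times_N\bm H^{(N)}\big).
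\]
This is a polynomial of degree $m=N+2$ in the $d_{\mathcal M}^c$ entries of $\cm G$, $\bm H^{(1)},\dots,\bm H^{(N)}$ and $\widetilde{\cm B}_1,\dots,\widetilde{\cm B}_R$. For the CP model this count is $\widetilde d_{\mathcal M}^c$. There we may also absorb the diagonal entries of $\cm G$ into the $\widetilde{\cm B}_r$, which leaves $R(\sum_jl_j+P)$ variables. \qed

\subsection{Proof of Theorem \ref{thm:poly}}\label{app:main}

Divide $\bm y$ and $\bm\xi$ by $\sigma$, divide $\bm U_G$ by $\sqrt{C_xC_u}$, and multiply all weights by $\sqrt{C_xC_u}/\sigma$. This preserves \eqref{eq:trained}, $\kappa$, $d$ and $m$, and divides the prediction error by $\sigma$. We may thus assume that $\sigma=C_xC_u=1$, so that $\cm E(\widehat{\bm w})\le\|\widehat{\bm w}-\bm w^*\|$. For a fixed unit vector $\bm v$, the centered Gaussian vector $\bm Z\bm v\in\R^n$ has covariance $(\bm I_n\otimes\bm U_G\bm v)'\bm\Sigma(\bm I_n\otimes\bm U_G\bm v)$, and hence
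\begin{equation}\label{eq:cov}
\kappa^{-1}\bm I_n\le\operatorname{Cov}(\bm Z\bm v)\le\bm I_n .
\end{equation}
Put $Q(\bm v)=\bm v'\E(\bm Z'\bm Z)\bm v$. Taking traces in \eqref{eq:cov} shows that $n/\kappa\le Q\le n$ on the unit sphere. Define the random quadratic polynomial
\begin{equation}\label{eq:f}
f(\bm v)=\rho\big(Q(\bm v)-\|\bm Z\bm v\|^2\big)+2\langle\bm\xi,\bm Z\bm v\rangle .
\end{equation}
Let $S$ and $V$ be the nonrandom sets given by Lemma \ref{lem:norming} for $\Psi=\Phi-\bm w^*$. (If $\Psi\equiv\bm 0$, there is nothing to prove.)

Suppose that the conclusion fails for some $\widehat{\bm w}$. Then $\widehat{\bm w}=\bm w^*+\delta\widehat{\bm v}$ with $\delta>\rho$ and $\widehat{\bm v}\in S$. Expanding \eqref{eq:trained} gives
\[
2\langle\bm\xi,\bm Z\widehat{\bm v}\rangle\ge\delta\|\bm Z\widehat{\bm v}\|^2\ge\rho\|\bm Z\widehat{\bm v}\|^2,
\qquad\text{so}\qquad
f(\widehat{\bm v})\ge\rho\,Q(\widehat{\bm v})\ge n\rho/\kappa .
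\]
By Lemma \ref{lem:norming}, some $\bm v\in V$ then has $|f(\bm v)|\ge nt$, where $t=\rho/(e\kappa)\le1$.

For each fixed $\bm v\in V$, Markov's inequality and Lemma \ref{lem:mgf} with $\lambda=\pm t/26$ give
\[
\mathbb P\{|f(\bm v)|\ge nt\}\le2e^{-nt^2/52}\le2(m+2)^{-12d},
\]
because $70^2/(52e^2)>12$. Since $|V|\le(m+2)^{10d}$, the probability of failure is at most $2(m+2)^{-2d}\le2\cdot9^{-d}\le e^{-d}$. \qed

\subsection{The two lemmas used in the proof}

\begin{lemma}[Norming set]\label{lem:norming}
Let $d,m\ge1$, let $\Psi:\R^d\to\R^q$ be a nonzero polynomial map of degree at most $m$, and let $S$ be the closure of $\{\Psi(\bm\theta)/\|\Psi(\bm\theta)\|:\Psi(\bm\theta)\ne\bm0\}$. There is a set $V\subseteq S$ with $|V|\le(m+2)^{10d}$ such that every polynomial $f$ on $\R^q$ of degree at most two satisfies
\[
\max_S|f|\le e\max_V|f| .
\]
\end{lemma}

\begin{proof}
Put $s=\lceil4\log(m+2)\rceil$ and $D=s(d+1)$, so that $s\ge5$ and $D\le10d\log(m+2)$. Let $F$ be the space of restrictions to $S$ of polynomials of degree at most $2D$, and let $h=\dim F$.

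For such a polynomial $g$, the expression $g(\tau\Psi(\bm\theta))$ is a polynomial of degree at most $2D(m+1)$ in the $d+1$ variables $(\tau,\bm\theta)$. It depends linearly on $g$. If it is identically zero, then $g$ vanishes on $S$, as one sees by taking $\tau=1/\|\Psi(\bm\theta)\|$ and using continuity. So $h$ is at most the number of available monomials:
\[
h\le\binom{2D(m+1)+d+1}{d+1}\le\big\{2es(m+2)\big\}^{d+1}\le e^{D}.
\]
Here we used $\binom ab\le(ea/b)^b$, then $m+2\le e^{s/4}$, and $2es\le e^{3s/4}$ for $s\ge5$.

Let the coordinates of $\bm\psi:S\to\R^h$ be a basis of $F$. They are linearly independent, so $\bm\psi(S)$ spans $\R^h$. As $S$ is compact, $|\det(\bm\psi(\bm v_1),\dots,\bm\psi(\bm v_h))|$ attains a positive maximum on $S^h$. Let $V=\{\bm v_1,\dots,\bm v_h\}$ be a maximizing choice. For any $\bm v\in S$, Cramer's rule gives $\bm\psi(\bm v)=\sum_ja_j\bm\psi(\bm v_j)$ with all $|a_j|\le1$. Hence $g(\bm v)=\sum_ja_jg(\bm v_j)$ for every $g\in F$. Taking $g=f^D$, we obtain
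\[
|f(\bm v)|^D\le h\max_V|f|^D\le e^D\max_V|f|^D .\qedhere
\]
\end{proof}

\begin{lemma}[Exponential moment in one direction]\label{lem:mgf}
In the setting of Appendix \ref{app:main}, the polynomial \eqref{eq:f} satisfies $\E e^{\lambda f(\bm v)}\le e^{13n\lambda^2}$ for every fixed unit vector $\bm v$ and all $|\lambda|\le1/12$.
\end{lemma}

\begin{proof}
Write $\bm u=\bm Z\bm v$, $Q=Q(\bm v)$ and $\beta=8\lambda^2-2\lambda\rho$. Since $\rho\le1$, we have $|\beta|\le3|\lambda|\le1/4$. Decompose
\[
2\lambda f(\bm v)=\underbrace{\sum_{i=1}^n\big(4\lambda u_i\xi^i-8\lambda^2u_i^2\big)}_{T_1}
+\underbrace{\beta\big(\|\bm u\|^2-Q\big)}_{T_2}+8\lambda^2Q .
\]
Conditioning on $(\bm x^1,\dots,\bm x^i,\xi^1,\dots,\xi^{i-1})$ fixes $u_i$ and the first $i-1$ terms of $T_1$. By Assumption \ref{assum}(ii), the exponential of the $i$th term has conditional mean at most one. Applying this for $i=n,\dots,1$ gives $\E e^{T_1}\le1$.

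The eigenvalues $\mu_1,\dots,\mu_n$ of $\operatorname{Cov}(\bm u)$ sum to $Q$, and they lie in $[0,1]$ by \eqref{eq:cov}. Since $\bm u$ is a centered Gaussian vector, and $e^{-a}(1-2a)^{-1/2}\le e^{2a^2}$ for $|a|\le1/4$,
\[
\E e^{T_2}=\prod_{j=1}^ne^{-\beta\mu_j}(1-2\beta\mu_j)^{-1/2}\le e^{2n\beta^2}\le e^{18n\lambda^2}.
\]
By the Cauchy--Schwarz inequality, $(\E e^{\lambda f(\bm v)})^2\le e^{8\lambda^2Q}\,\E e^{T_1}\,\E e^{T_2}\le e^{26n\lambda^2}$.
\end{proof}

\section{Two examples concerning the statement}

Neither example is used in the proofs. They show that the two points made explicit in Section 3 are forced.

\subsection{The independence must be joint}\label{app:joint}

Consider the scalar model $y^i=x^iw^*+\xi^i$ with independent standard normal $x^i$. Let $\xi^i=\eta\operatorname{sign}(x^i)$, where $\eta$ is a single uniform random sign independent of the inputs. The $\xi^i$ are independent uniform signs, and each one separately is independent of the whole input sequence. Yet the least squares error is $\sum_i|x^i|/\sum_i(x^i)^2$, which tends to $\sqrt{2/\pi}$ rather than to zero.

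\subsection{The factor $\log N$ cannot be removed}\label{app:order}

Take $l_j=2$, $P=K=R=R_j=1$, $\bm U_G=\bm I$ and $\bm w^*=\bm0$, with independent standard normal inputs and errors. Then $d_{\mathcal M}^c=2N+2$, and the model consists of the multiples of the compact set $S$ of vectorized rank-one tensors of unit norm. For $n\ge2^N$, the least squares estimator satisfies $\|\bm Z\widehat{\bm w}\|=\max_{\bm v\in S}\langle\bm\xi,\bm Z\bm v\rangle/\|\bm Z\bm v\|$ almost surely. As $n\to\infty$ with $N$ fixed, $\bm Z'\bm Z/n\to\bm I$, and $\bm Z'\bm\xi/\sqrt n$ converges in law to a standard normal vector $\bm\gamma$. Hence $\sqrt n\,\cm E(\widehat{\bm w})$ converges in law to $M=\max_{\bm v\in S}\langle\bm\gamma,\bm v\rangle$.

For $\bm\theta\in[0,1]^N$, let $\bm v(\bm\theta)\in S$ be the vectorization of $(\cos\theta_1,\sin\theta_1)\circ\cdots\circ(\cos\theta_N,\sin\theta_N)$. Then
\[
\langle\bm v(\bm\theta),\bm v(\bm\phi)\rangle=\prod_{j=1}^N\cos(\theta_j-\phi_j)\le e^{-\|\bm\theta-\bm\phi\|^2/2}.
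\]
The unit ball of $\R^N$ has volume at most $(2\pi e/N)^{N/2}$, so a maximal $1$-separated subset of the cube has at least $(N/(2\pi e))^{N/2}$ points. By the last display, its image in $S$ is $1/2$-separated. Sudakov's inequality \citep[Section 7.4]{vershynin2018} states that $\E\max_{\bm v\in T}\langle\bm\gamma,\bm v\rangle\ge c\varepsilon\sqrt{\log|T|}$ for every finite $\varepsilon$-separated set $T$, with an absolute constant $c>0$. Thus $\E M\ge c'\sqrt{N\log N}$ for large $N$, with an absolute $c'>0$.

Finally, $M$ is a $1$-Lipschitz function of $\bm\gamma$, so $\operatorname{Var}(M)\le1$ by the Gaussian Poincar\'e inequality. It follows that $\cm E(\widehat{\bm w})>(c'/2)\sqrt{N\log N/n}$ with probability tending to one as first $n\to\infty$ and then $N\to\infty$. The constant $C_N$ in the error bound of Theorem \ref{thm:compressed} must therefore grow at least like $\sqrt{\log N}$.

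\end{document}
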